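# Finding Any Mode of a Kernel Density Estimate Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift and related methods cluster data by climbing to local maxima of a kernel density estimate. We determine the complexity of locating one such maximum, of the algorithm's own choosing, for the kernels $(1-\|x\|^2)_+^\alpha$ with $\alpha$ a positive integer. All points have equal weight and share one bandwidth. For every $\alpha\ge2$ and $\delta>0$, we prove that coming within $n^{-\delta}$ bandwidths of any local maximum is NP-hard. For the biweight kernel ($\alpha=2$), it is NP-hard even to come within one fifteenth of the diameter of the data. For the Epanechnikov kernel ($\alpha=1$), we compute an exact local maximum in polynomial time. We end with open problems.

## 1 Introduction

Many methods in unsupervised learning summarize data by the peaks of an estimated density. Mean shift (Fukunaga and Hostetler, 1975) is the best known. It builds a kernel density estimate (KDE) and moves each point uphill.

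Such methods ask only for local maxima, or *modes*, so hardness results for the highest peak do not apply to them. Convergence theorems do not settle their complexity either. For smooth kernels, these theorems guarantee a stationary point, which need not be a mode. For the Epanechnikov kernel, Huang et al. (2018) guarantee a mode in finitely many steps, with no polynomial bound. Here we ask whether any algorithm can efficiently locate even one mode.

We study the family that begins with the Epanechnikov, biweight and triweight kernels. The biweight is of particular interest because it is asymptotically optimal for mode estimation among nonnegative kernels (see Yamasaki and Tanaka, 2023). Our contributions are:

1. For every kernel in the family except the Epanechnikov, we prove that locating a mode to inverse-polynomial accuracy is NP-hard.
2. For the biweight kernel, we prove hardness at a constant fraction of the data's diameter. Unless P = NP, returning an arbitrary data point is therefore worst-case optimal up to a constant factor.
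3. For the Epanechnikov kernel, we find an exact mode with at most $n^2$ updates.

Section 2 defines the task and restates it in terms of weighted balls. Section 3 gives the reductions and Section 4 the algorithm. Section 5 reviews earlier work, and Section 6 lists open problems.

## 2 Problem Setup

### 2.1 Density Model

Fix an integer $\alpha\ge1$. The KDE of a multiset $\mathcal D$ of $n$ points in $\mathbb Q^d$ is, up to normalization,
$$f(x)=\sum_{p\in\mathcal D}(1-\|x-p\|^2)_+^\alpha .$$
The bandwidth is our unit of length. A *mode* is a local maximizer $x$, not necessarily strict, with $f(x)>0$. A mode always exists.

For $\alpha\ge2$, $f$ is continuously differentiable and every mode satisfies the mean shift equation
$$x=\sum_p\pi_p\,p,\qquad \pi_p=\frac{t_p^{\alpha-1}}{W},\quad W=\sum_p t_p^{\alpha-1},\quad t_p=(1-\|x-p\|^2)_+ .\tag{1}$$

### 2.2 Computational Task

To *locate a mode within* a given distance is to output a rational point at most that far from some mode. The dimension is part of the input. We call the task NP-hard if a polynomial-time algorithm for it implies P = NP.

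### 2.3 Geometric View

A *mixture of order $\alpha$* is a function
$$F(y)=\sum_j c_j\,(b_j-\|y-a_j\|^2)_+^\alpha .$$
Its $j$th term is a *ball* with center $a_j$, squared radius $b_j$ and weight $c_j>0$. Modes are defined as before. For $\alpha\ge2$ they lie in the convex hull of the centers.

Extra coordinates let a KDE imitate a mixture without gaining modes.

**Lemma 1.** *Let $\alpha\ge2$ and $0<b\le3/4$. Let $F$ be a mixture with integer weights, rational centers and rational $b_j\in[b,1]$. Suppose one of the following holds.*

*(a) $F$ contains a unit ball centered at $0$, and $b_j-\|a_j\|^2\ge b$ for all $j$.*

*(b) Writing $a_j=(h_j,a_j')$ with $h_j\in\mathbb R$, we have $\|a_j'\|\le1/4$ for all $j$. For every $j$ and every $h\in[\min_i h_i,\max_i h_i]$, $F$ contains a unit ball centered at some $(h',a_j')$ with $(h-h')^2\le b/2$.*

*Then there is a data set of points $(a_j,v)$, $\|v\|\le1$, such that every mode of its KDE is $(y,0)$ for a mode $y$ of $F$. It can be built in time polynomial in the description of $F$, $\sum_jc_j$ and $1/b$.*

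## 3 Proof of Hardness

**Theorem 1.** *For every integer $\alpha\ge2$ and every $\delta>0$, locating a mode within $n^{-\delta}$ is NP-hard.*

**Theorem 2.** *For $\alpha=2$, locating a mode within $\operatorname{diam}(\mathcal D)/15$ is NP-hard. This holds even when $\operatorname{diam}(\mathcal D)\ge n^c$, for an absolute constant $c>0$.*

We build a peak at the origin whose only uphill exits point toward solutions of a given formula. For Theorem 2, we extend the peak into a long ridge. Near its axis the ridge slopes up toward the origin, but slightly off the axis it slopes up toward the ends. This section gives the construction, and all proofs are in the appendix.

We reduce from 1-in-3-SAT without negations, which is NP-complete (Garey and Johnson, 1979, LO4). Let $N$ be the size of a formula on variables $s_2,\dots,s_k$. Let the matrix $B$ have one row $s_1+s_u+s_v+s_w$ for each clause $\{u,v,w\}$. A *solution* is a vector $s\in\{\pm1\}^k$ with $s_1=1$ and $Bs=0$.

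We use parameters
$$\eta\gg M\gg\rho\gg\varepsilon\gg1/T\gg\theta\gg\Delta,\qquad R=1/M .$$
Each entry in the chain equals $N^{-c}$, for an even constant $c$ chosen large enough given the preceding entries. The notation $O(\cdot)$ hides a polynomial in $N$ that is independent of these choices. The notation $O^*(\cdot)$ may also hide a polynomial in the reciprocals of the parameters *preceding* its argument.

In each mixture below, the number of balls, the magnitudes of the defining numbers and their common denominator are all polynomial in $N$.

### 3.1 Encoding the Formula

Define
$$\varphi(t,\tau)=\tau^2/2-t^2+2(t-\tau/2)_+^2+2(-t-\tau/2)_+^2,$$
and, for $z\in\mathbb R^k$,
$$P(z)=\frac1C\Big[\beta z_1^4-\sum_u(z_u^2-z_1^2)^2-z_1^2\|Bz\|^2\Big],$$
$$Q(z)=\beta z_1^2-\sum_u\varphi(z_u,z_1)-\|Bz\|^2 .$$

**Lemma 2.** *There are polynomially bounded positive integers $C$, $1/\beta$ and $1/\gamma$ such that the following hold.*

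*(i) If there is no solution, then $P(z)\le-\gamma\|z\|^4$ for all $z$. Any solution $s$ has $P(s)\ge\gamma\|s\|^4$ and $Q(s)\ge\gamma\|s\|^2$.*

*(ii) $\|\nabla P(z)\|\ge\gamma\|z\|^3$ for all $z$.*

*(iii) If $Q(z)>-\gamma\|z\|^2$, then some unit vector $v$ has $\langle\nabla P(z),v\rangle\ge0$ and $\langle\nabla Q(z),v\rangle\ge\gamma\|z\|$.*

*(iv) In polynomial time we can write*
$$P(z)=\|\zeta(z)\|^2-\|z\|^4,\qquad Q(z)=\sum_j\kappa_j\langle g_j,z\rangle_+^2-\Lambda\|z\|^2 .$$
*Here $\zeta$ is a vector of quadratic forms, $g_j\neq0$, and $\kappa_j,\Lambda>0$. The coefficients have polynomial magnitude and a polynomial common denominator.*

### 3.2 Constructing the Peak

Fix $\alpha\ge3$. Let $x=(z,w)\in\mathbb R^m$, where $w$ has one coordinate for each entry of $\zeta$, and write $q=\|x\|^2$. Fix a rational $\sigma>0$ with
$$\frac2{\alpha-1}<\sigma^2<\frac2{\alpha-2},\qquad\text{and put}\quad\lambda=\binom\alpha2\sigma^2-\alpha>0 .$$

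For constants $r$ and $\ell$, let $\xi_{u,i}$ ($u\le m$, $i\le3\ell^2$) be $r$-wise independent. Each equals $1$ or $-1$ with probability $1/6$ apiece, and $0$ otherwise. Such variables have an explicit uniform sample space of polynomial size: multiply signs by indicators, obtained from random polynomials over fields of characteristic 2 and 3 (Joffe, 1974).

Define a random center $a$ and a mixture $K$ by
$$a_u=\frac\sigma{2\ell}\sum_i\xi_{u,i},\qquad K(x)=\mathbb E\,(1-q+2\langle a,x\rangle)_+^\alpha .$$
Let $R_0\ge1$ be a polynomial bound on all $\|a\|$ and all $\|g_j\|$.

**Lemma 3.** *There are constants $r\ge2\alpha$, $\ell$, $c_0>0$ and a rational $A>0$, depending only on $\alpha$ and $\sigma$, such that*
$$\langle x,\nabla K(x)\rangle-2\lambda q\le-c_0\min(q,q^2)\quad\text{for all }x .$$
*On $\|x\|\le\eta$, $K$ is the polynomial $1+\lambda q-Aq^2$ plus terms of degree at least 6.*

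We now perturb the weights. For $j\in\{2,3\}$, independence and symmetry give
$$\mathbb E\big[\xi_{u_1,1}\cdots\xi_{u_j,j}\,(1-q+2\langle a,x\rangle)^\alpha\big]=\frac{\alpha!}{(\alpha-j)!}\Big(\frac\sigma{3\ell}\Big)^jx_{u_1}\cdots x_{u_j}+(\text{degree}\ge j+2).$$
Let $H$ be a linear combination of the products $\xi_{u_1,1}\cdots\xi_{u_j,j}$ for which these leading terms sum to $A(2M\langle w,\zeta(z)\rangle-M^2\|w\|^2)$. Then $|H|=O(M)<1$, $\mathbb EH=0$ and $\mathbb E[(1+H)a]=0$.

The peak is the mixture
$$F(x)=\mathbb E\big[(1+H)(1-q+2\langle a,x\rangle)_+^\alpha\big]+Z(x),\qquad Z(x)=\frac{\lambda R}\alpha\Big(1-\frac qR\Big)_+^\alpha .$$
The ball $Z$ cancels the term $\lambda q$ exactly. Completing the square with Lemma 2(iv), we obtain for $\|x\|\le\eta$
$$F(x)=F(0)+A\Big[P(z)-\|Mw-\zeta(z)\|^2-2\|z\|^2\|w\|^2-\|w\|^4\Big]+\mathcal R(x).\tag{2}$$
The polynomial $\mathcal R$ has no terms of degree below 4. Its quartic coefficients are $O(M)$ and the others are $O(1)$. Hence $\|\nabla^i\mathcal R(x)\|=O(\eta\|x\|^{4-i})$ for $i=0,1,2$.

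If there is no solution, the origin is the only mode of $F$. Otherwise $F$ has no mode within $2\rho$ of the origin (Lemma 5 in the appendix). This yields Theorem 1 for $\alpha\ge3$.

### 3.3 Constructing the Ridge

Take $F$ and $Z$ with $\alpha=3$, and set
$$D=c_1F-Z,\qquad c_1=\frac{Z(0)-\lambda\rho^2}{F(0)}\in(0,1).$$
By (2), $D=\lambda(q-\rho^2)+O(\eta q)$ on $\|x\|\le\eta$. Thus
$$D\le-\lambda\rho^2/2\ \text{ if }\|x\|\le\rho/2,\qquad D\ge\lambda\rho^2\ \text{ if }2\rho\le\|x\|\le\eta .\tag{3}$$

Fix an even $C^2$ piecewise polynomial $\chi$ with rational coefficients that equals 1 on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes on $[2,\infty)$. Put
$$\Phi(u,v,x)=\chi(u)\big[F(x)+\varepsilon(u^2-v^2)D(x)\big]+(1-\chi(u))\,\varepsilon(9-u^2)_+Z(x).$$
In terms of the balls of $F$, we have $\Phi=\sum_j\nu_j(u,v)(b_j-\|x-a_j\|^2)_+^3$, where $\nu_j\ge0$ for $|v|\le1$.

Our final mixture $G(h,x)$ has order 2 and is the sum of three parts.

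- **The ridge** is
$$\Delta^2\sum_j\sum_{h',t\in\Delta\mathbb Z}\nu_j(h'/T,t/T)\,\big(b_j-t^2-(h-h')^2-\|x-a_j\|^2\big)_+^2,\tag{4}$$
with identically zero terms omitted.
- **The trigger** is $\theta Y$, where
$$Y(h,x)=\sum_j\kappa_j\big(\langle g_j,z\rangle-q-h^2\big)_+^2+\frac\Lambda2(1-q-h^2)_+^2 .$$
The balls in this sum over $j$ all have the origin on their boundary. Near the origin, $Y$ behaves like $Q$ and overrides the discretization error of (4).
- **The anchors** have squared radius $R$ and equal weights summing to $\Delta$. Their centers are $(h',\pm a')$, where $a'$ ranges over the $x$-parts of the centers above. The value $h'$ ranges over a uniform grid from $-3T$ to $3T$, with inverse-polynomial spacing at most the smallest radius above.

**Lemma 4.** *If there is no solution, every mode of $G$ has $h=0$. If there is a solution, every mode of $G$ has $|h|>0.9\,T$.*

Theorem 2 follows from Lemmas 4 and 1(b).

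## 4 Proposed Method

We now take $\alpha=1$. The algorithm maintains a nonempty submultiset $S\subseteq\mathcal D$ with mean $\mu_S$.

1. Start with any one data point.
2. While possible, add one point $p\notin S$ with $\|p-\mu_S\|\le1$, or remove one point $p\in S$ with $\|p-\mu_S\|\ge1$. Recompute $\mu_S$ after each change.
3. Return $\mu_S$.

**Theorem 3.** *The algorithm returns an exact mode after at most $n^2$ updates, using $O(n^3d)$ arithmetic operations.*

*Proof.* The potential $\sum_{p\in S}(1-\|p-\mu_S\|^2)$ starts at 1 and never exceeds $n$. An addition or a removal increases it by, respectively,
$$1-\frac{|S|}{|S|+1}\|p-\mu_S\|^2\ge\frac1n\qquad\text{or}\qquad\frac{|S|}{|S|-1}\|p-\mu_S\|^2-1\ge\frac1n .$$
At termination, the points of $S$ are strictly inside the unit ball around $\mu_S$, and all others are strictly outside. Near $\mu_S$, therefore, $f$ is a concave quadratic maximized at $\mu_S$. ∎

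## 5 Related Work

Yamasaki and Tanaka (2023) prove convergence of mean shift for a class of kernels that includes the biweight. Huang et al. (2018) prove that a modified Epanechnikov mean shift reaches a mode in finitely many steps. They also compute the gain from adding a boundary point. Theorem 3 combines that computation with single-point updates, as used for $k$-means by Har-Peled and Sadri (2005).

Lee et al. (2019) and Luo et al. (2023) approximate the *global* maximum of a KDE. Luo et al. also prove that finding it is NP-hard for the box kernel, and ask about kernels used in practice. Our theorems imply such hardness for the biweight and triweight kernels, and hold even when any local maximum is accepted. We know of no earlier hardness result for that task. Local optima of other learning objectives are known to be PLS-hard (Manthey et al., 2023; Yan et al., 2025).

Several ingredients come from earlier work. Murty and Kabadi (1987) show that testing local optimality of homogeneous functions at the origin is hard. Ahmadi and Zhang (2022) use homogeneity to show that locating any local minimizer of a quadratic over a polytope is NP-hard, and we follow their strategy. Vartanian et al. (2022), adapting Amaldi and Kann (1995), encode constraints by repeated balls whose boundaries pass through or near a common point. Our trigger uses this device. Nesterov (2003) uses auxiliary variables to turn a sum of squared quadratics into a cubic.

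A KDE adds two obstacles. Its weights are positive and its support has a fixed radius. Each data point can therefore create an easy mode of its own, and a hard instance cannot simply be stretched. Lemmas 1 and 3 address the first obstacle, and the ridge addresses the second.

## 6 Conclusions

Unless P = NP, the Epanechnikov kernel is the only kernel in the family for which a mode can be located to inverse-polynomial accuracy in polynomial time. For the biweight kernel, even the rough position of a mode is hard to find. These are worst-case results, and they rely on a finely balanced stationary point.

Three questions remain. 1. Does Theorem 2 extend to the triweight kernel? 2. What is the complexity of locating a mode for the Gaussian kernel, which our results do not cover? 3. Does the problem become tractable after a small random perturbation of the data?

## Appendix: Additional Proofs

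### Proof of Lemma 1

Fix an integer $L>2\alpha(2/b)^{\alpha-1}$. For each $j$, create $Lc_j$ pairs of points $(a_j,\pm v)$. Each pair has its own block of new coordinates, which supports a rational vector $v$ with $\|v\|^2=1-b_j$. To find $v$, express $1-b_j$ with a square denominator and expand the numerator in binary. Each power of two is a sum of at most two squares.

Then $f(y,0)=2LF(y)$. It suffices to show that every mode $x=(y,y^\perp)$ of $f$ has $y^\perp=0$.

We first find a unit ball of $F$ whose center is within squared distance $1-b/2$ of $x$. In case (a), every data point has squared norm at most $1-b$, so by (1) the same holds for $x$.

In case (b), write $y=(h,y')$. Let $\pi_*$ be the largest weight in (1), attained at a point arising from ball $j$. The blocks are orthogonal, so
$$\|y^\perp\|^2\le(1-b)\sum_p\pi_p^2\le(1-b)\pi_* .$$
Also $\|y'-a_j'\|\le(1-\pi_*)/2$. Therefore
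$$\|y'-a_j'\|^2+\|y^\perp\|^2\le\tfrac14(1-\pi_*)+(1-b)\pi_*\le1-b,$$
and (b) supplies the required ball.

That ball contributes at least $2L$ points with $v=0$. Thus $W\ge2L(b/2)^{\alpha-1}>4\alpha$.

Now let $o$ be the part of $y^\perp$ in the block of a pair $p,p'$. Equation (1) gives $Wo=(t_p^{\alpha-1}-t_{p'}^{\alpha-1})v$. Since $t_p,t_{p'}\in[0,1]$ and $|t_p-t_{p'}|\le4\|o\|$, we get $W\|o\|\le4(\alpha-1)\|o\|$. Hence $o=0$. ∎

### Proof of Lemma 2

Write $CP=\beta z_1^4-S$ and $Q=\beta z_1^2-S'$. Directly from the definition,

- $\varphi(t,1)=(|t|-1)^2$ for $|t|\ge1/2$;
- $\varphi(t,1)\ge(|t|-1)^2/4$ for all $t$;
- $\varphi(t,\tau)\ge t^2$ for $\tau\le0$.

Put $\delta_0=1/(2+2\|B\|)$. Call $z$ *close* if $z_1\ne0$ and $\|z/z_1-s\|\le\delta_0$ for some solution $s$.

*Points that are not close.* We claim that, for an inverse polynomial $\beta$,

- $S\ge2\beta\|z\|^4$ unless $z$ is close;
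- $S'\ge2\beta\|z\|^2$ unless $z$ is close and $z_1>0$.

If $z_1=0$, then $S\ge\|z\|^4/k$. If $z_1\le0$, then $S'\ge\|z\|^2$. By homogeneity and the evenness of $S$, we may now assume $z_1=1$.

Let $s$ be a nearest sign vector to $z$, and let $e=z-s$. If $\|e\|>\delta_0$, then $\|z\|=O(\|e\|)$, while $S\ge\|e\|^4/k$ and $S'\ge\|e\|^2/4$. If $\|e\|\le\delta_0$ and $z$ is not close, then $Bs$ is a nonzero integer vector. So $S,S'\ge\|Bz\|^2\ge1/4$, while $\|z\|\le\sqrt k+1$. This proves the claim.

At the respective points, $CP\le-\beta\|z\|^4$ and $Q\le-\beta\|z\|^2$. Euler's identity then gives $C\|\nabla P\|\ge4\beta\|z\|^3$ whenever $z$ is not close.

*Close points.* Let $z=s+e$ be close, with $z_1=1$. Then
$$S=\sum_ue_u^2(|z_u|+1)^2+\|Be\|^2,\qquad S'=\|e\|^2+\|Be\|^2 .$$
Both are at most $L_0\|e\|^2$, where $L_0=7+\|B\|^2$.

If $L_0\|e\|^2\le\beta/2$, then $CP,Q\ge\beta/2$. By Euler's identity, both have derivative at least $\beta/\|z\|$ in the direction $z/\|z\|$. Otherwise we use
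$$\langle\nabla S,e\rangle=\sum_u4|z_u|(|z_u|+1)e_u^2+2\|Be\|^2\ge\|e\|^2,\qquad\langle\nabla S',e\rangle=2S'\ge\|e\|^2 .$$
As $e_1=0$, both $CP$ and $Q$ have derivative at least $\sqrt{\beta/(2L_0)}$ in the direction $-e/\|e\|$.

Finally, $CP(s)=Q(s)=\beta$ at a solution. By homogeneity and the evenness of $P$, parts (i)–(iii) hold with an inverse polynomial $\gamma$, for any polynomial $C$.

*Part (iv).* Lagrange's identity reads
$$\|g\|^2\|y\|^2-\langle g,y\rangle^2=\sum_{i<j}(g_iy_j-g_jy_i)^2 .$$
The form $S$ is a sum of terms $\langle g,z\otimes z\rangle^2$ with integer $g$. Let $C$ be the sum of the corresponding $\|g\|^2$. Taking $y=z\otimes z$ expresses $\|z\|^4+P$ as a positive rational combination of squares. A coefficient $i/j$ is removed by taking $ij$ copies of the form divided by $j$.

For $Q$, use Lagrange's identity with $y=z$, together with $t^2=t_+^2+(-t)_+^2$ and $-t_+^2=(-t)_+^2-t^2$. ∎

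### Proof of Lemma 3

For $x\ne0$, write $2\langle a,x\rangle=\sigma\sqrt q\,\Gamma$. Then $\langle x,\nabla K\rangle=\mathbb E\,\psi_q(\Gamma)$, where
$$\psi_q(t)=\alpha\,(1-q+\sigma\sqrt q\,t)_+^{\alpha-1}(\sigma\sqrt q\,t-2q).$$

*The Gaussian case.* Let $\Gamma_0$ be standard normal and let $U=\sigma\sqrt q\,\Gamma_0-q$. Gaussian integration by parts gives
$$\frac{\mathbb E\,\psi_q(\Gamma_0)-2\lambda q}{2q}=-\alpha\,\mathbb E\big[U(1+U)_+^{\alpha-2}\big]+\lambda\big(\mathbb E(1+U)_+^{\alpha-2}-1\big).$$
The density $p$ of $U$ satisfies $p(t)=e^{-2t/\sigma^2}p(-t)$. For $t\ge0$ we have $(1+t)e^{-2t}\ge(1-t)_+$. Also $1/\sigma^2<(\alpha-1)/2\le\alpha-2$. Hence
$$(1+t)^{\alpha-2}p(t)\ge(1-t)_+^{\alpha-2}p(-t),$$
so the first term is nonpositive. For the second term,
$$\mathbb E(1+U)_+^{\alpha-2}\le\mathbb E\,e^{(\alpha-2)U}=\exp\Big(-(\alpha-2)\big(1-\tfrac{(\alpha-2)\sigma^2}2\big)q\Big),$$
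and the exponent is negative by the choice of $\sigma$. Thus, for some constant $c_0>0$,
$$\mathbb E\,\psi_q(\Gamma_0)-2\lambda q\le-2c_0\min(q,q^2).$$

*Comparison with the Gaussian.* The variable $\Gamma$ is a linear combination of the $\xi_{u,i}$. Its coefficients have magnitude at most $1/\ell$, and their squares sum to 3. Its moments up to order $r$ are those of an independent sum. Consequently:

- The first five moments are Gaussian, since $\xi_{u,i}$ is symmetric with zero fourth cumulant.
- Each moment of order $j\le r$ is bounded in terms of $j$ alone, by Hoeffding's inequality.
- Each fixed moment tends to the Gaussian one as $r,\ell\to\infty$, uniformly in $m$ and $x$. Indeed, the cumulant of order $j\ge3$ is at most a constant times $\ell^{2-j}$ in magnitude.

We show that $|\mathbb E\psi_q(\Gamma)-\mathbb E\psi_q(\Gamma_0)|\le c_0\min(q,q^2)$. Below, $C'$ denotes constants depending only on $\alpha$ and $\sigma$.

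For $q\le1/2$, dropping the positive part changes $\psi_q(t)$ only when $\sigma\sqrt q\,|t|\ge1/2$. There the change is at most $C'q^\alpha t^{2\alpha}$. The expectations of the remaining polynomial differ by at most $C'q^3$, because five moments agree. This proves the bound for $q$ below a constant $q_0$.

For $q\ge2$, $\psi_q(t)$ vanishes unless $\sqrt q\le2\sigma t$. So $|\psi_q(t)|\le C't^{2\alpha}$, which proves the bound for $q$ above a constant $q_1$. Neither threshold depends on $r\ge2\alpha$ or on $\ell$.

On $[q_0,q_1]$, $\psi_q(t)$ is jointly continuous with uniformly polynomial growth. By the method of moments, any sequence of such variables $\Gamma$ with $r,\ell\to\infty$ converges in law to $\Gamma_0$. The moment bounds give uniform integrability. The difference therefore tends to zero uniformly in $q$, $m$ and $x$, and large constants $r,\ell$ suffice.

*The expansion.* On $\|x\|\le\eta$, no positive part is truncated. The first five moments then give the stated polynomial, with $A$ a rational constant. Letting $x\to0$ in the inequality just proved gives $4A\ge c_0$. ∎

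### Properties of the Peak

Let $\mathcal E=\langle z,\nabla_z\rangle+2\langle w,\nabla_w\rangle$. This operator differentiates along the curve $t\mapsto(e^tz,e^{2t}w)$ at $t=0$.

**Lemma 5.** *For $\alpha\ge3$, the mixture $F$ has the following properties.*

*(a) $\langle x,\nabla F\rangle\le-c_0\eta^4/2$ for $\eta\le\|x\|\le R_0$.*

*(b) If there is no solution, then $\mathcal EF\le-A\gamma\|x\|^4$ for $\|x\|\le\eta$. If there is a solution, then $0$ is not a mode.*

*(c) Suppose $\|x\|\le2\rho$ and $\|\nabla F(x)\|\le\rho\|x\|$. Then $\|w\|\le\eta\|x\|$, and for some matrix $J$ with $\|J\|\le1$,*
$$\nabla_zF+J^\top\nabla_wF=A\nabla P(z)+O(\eta\|x\|^3),\qquad(\mathcal E^2-4\mathcal E)F=O(\eta\|x\|^4).$$

*(d) $\|\nabla F(x)\|\ge A\gamma\|x\|^3/4$ for $\|x\|\le2\rho$.*

*Proof.* (a) On this region, the gradients of $F$ and $K-\lambda q$ differ by $O(M)$. Apply Lemma 3.

(b) Applying $\mathcal E$ to the bracket in (2) gives
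$$4P(z)-4\|Mw-\zeta(z)\|^2-12\|z\|^2\|w\|^2-8\|w\|^4 .$$
With no solution this is at most $-4\gamma\|x\|^4$, while $\mathcal E\mathcal R=O(\eta\|x\|^4)$. If $s$ is a solution, then along $x(t)=(ts,\,t^2\zeta(s)/M)$,
$$\lim_{t\to0}\frac{F(x(t))-F(0)}{t^4}=AP(s)+O(\eta)>0 .$$

(c) By (2), $\nabla_wF=-2AM^2w+O(\|x\|^2)$. So $\|w\|=O(\rho/M^2)\|x\|\le\eta\|x\|$.

Let $J$ be the Jacobian of $\zeta/M$ at $z$. Its norm is $O(\rho/M)\le1$. The operator $\nabla_z+J^\top\nabla_w$ annihilates $\|Mw-\zeta(z)\|^2$. The operator $\mathcal E^2-4\mathcal E$ annihilates both this term and $P$. The other terms of (2) contribute the stated errors.

(d) If $\|\nabla F\|>\rho\|x\|$, the bound is immediate. Otherwise combine (c) with Lemma 2(ii) and $\|z\|\ge(1-\eta)\|x\|$. ∎

### Proof of Lemma 4

Multiply $G$ by $3/\pi$, and absorb this factor into $\theta$ in the trigger. Write $u=h/T$. Modes lie in the convex hull of the centers, so they satisfy $|u|\le3$ and $\|x\|\le R_0$. By symmetry we may assume $h\ge0$.

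**Step 1: the continuum limit.** Let $\Psi$ be $3/\pi$ times the integral for which (4) is a Riemann sum, and write
$$G=\Psi+\theta Y+\mathrm{Err}.$$
Consider a derivative of order at most two, in $(h,x)$, of a summand of (4). As a function of $(h',t)$, it vanishes outside a disc of radius at most $\sqrt R$, and is bounded and Lipschitz inside. The grid squares meeting the boundary have total area $O^*(\Delta)$, so the Riemann error is $O^*(\Delta)$. The anchors also contribute $O^*(\Delta)$. Thus $\nabla\mathrm{Err}$ has norm and Lipschitz constant $O^*(\Delta)$.

The functions $Y$ and $\mathrm{Err}$ are even in $h$. We also have $\nabla\mathrm{Err}(0)=0$, for the following reason. The balls of $F$ other than $Z$ all have $b_j-\|a_j\|^2=1$ and weights proportional to $1+H$. So the $x$-gradient of (4) at the origin is a multiple of $\mathbb E[(1+H)a]=0$. The same holds for $\Psi$, and the anchors are symmetric.

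To evaluate $\Psi$, substitute $h'=h+t'$ and use
$$\frac3\pi\iint(\tau-t^2-t'^2)_+^2\,dt\,dt'=\tau_+^3 .$$
The function $(h+t')^2-t^2$ has average $h^2$ on every circle centered at the origin of the $(t,t')$-plane. Hence, exactly,
$$\Psi(h,x)=F(x)+\varepsilon u^2D(x)\qquad\text{for }|h|\le T-\sqrt R .\tag{5}$$

On $|u|\le2.6$, $|v|\le1$, the functions $\nu_j$ and $\partial_u\nu_j$ are Lipschitz. So for $u\le2.5$, the first derivatives of $\Psi$ in $(u,x)$ are within $O^*(1/T)$ of those of $\Phi(u,0,x)$.

For $2.5\le u\le3$, only $Z$ contributes to $\Psi$. Its weight $\varepsilon(9-u^2)_+$ is nonincreasing, with derivative at most $-4\varepsilon$ on the half-disc $t'<0$. Thus $\partial_u\Psi\le-2\varepsilon Z(x)\le-\varepsilon$, and $G$ has no mode there.

**Step 2: a mode with $\|x\|\le\rho/2$ has $h=0$.** For $0<u\le0.9$, equations (3) and (5) and evenness give
$$\partial_hG\le\big(-\varepsilon\lambda\rho^2/T^2+O^*(\theta)\big)h<0 .$$
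For $0.9\le u\le2.5$, at $v=0$,
$$\partial_u\Phi=\chi'\,\big[F+\varepsilon u^2D-\varepsilon(9-u^2)Z\big]+2\varepsilon u\,\big[\chi D-(1-\chi)Z\big].$$
The first bracket is nonnegative because $F\ge Z$ and $D\ge-Z$. The second is at most $-\lambda\rho^2/2$. So $\partial_u\Phi\le-0.9\,\varepsilon\lambda\rho^2$, and hence $\partial_uG<0$.

**Step 3: there is no solution.** Let $u\le2.5$ and $\|x\|\ge\rho/2$. Take $V=(z,2w)$ if $\|x\|\le\eta$, and $V=x$ otherwise.

By Lemma 5(a,b), $\langle V,\nabla F\rangle\le-A\gamma\rho^4/16$. Also $\langle V,\nabla Z\rangle\le-\lambda q$. Therefore
$$\langle V,\nabla_x\Phi\rangle\le-\varepsilon\lambda\rho^2/2,$$
and so $\nabla_xG\ne0$. Together with Steps 1 and 2, this shows that every mode has $h=0$.

**Step 4: there is a solution $s$.** Suppose $(h,x)$ is a mode with $u\le0.9$. By (5), $\nabla_xG=\nabla F+O^*(\varepsilon)$. Lemma 5(a) excludes $\|x\|\ge\eta$, and Lemma 5(d) excludes $\rho/2\le\|x\|\le2\rho$.

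If $2\rho\le\|x\|\le\eta$, then $\partial_h^2\Psi\ge2\varepsilon\lambda\rho^2/T^2$ by (3). The gradient of $G-\Psi$ is $O^*(\theta)$-Lipschitz. So $G$ is locally strictly convex in $h$, which excludes a mode.

Hence $\|x\|\le\rho/2$, and $h=0$ by Step 2. By (5), $x$ is a local maximizer of
$$G_0=F+\theta Y(0,\cdot)+\mathrm{Err}(0,\cdot).$$
The gradient of the last term vanishes at $0$ and is $\eta\theta$-Lipschitz. In particular $x\ne0$, because for small $t>0$,
$$G_0(ts,0)-G_0(0)\ge\theta(\gamma-\eta)\|s\|^2t^2-o(t^2)>0 .$$

The definition of $Y$ and Lemma 2(iv) give, at $h=0$,
$$\nabla_xY=(\nabla Q(z),-2\Lambda w)+O(\|x\|^2),\qquad(\mathcal E^2-4\mathcal E)Y=-4Q(z)+O(\|x\|^3).\tag{6}$$
Here $\mathcal E^2$ is the right second derivative along the curve defining $\mathcal E$. It exists because each function on this slice is piecewise polynomial.

To check the second identity, put $\omega=\langle g_j,z\rangle-q$. Both $\mathcal E\omega$ and $\mathcal E^2\omega$ equal $\omega+O(q)$. So $(\mathcal E^2-4\mathcal E)\,\omega_+^2=-4\omega_+^2+O(\|x\|^3)$, also at $\omega=0$. The centered ball contributes $4\Lambda\|z\|^2+O(q^2)$.

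Since $\nabla G_0(x)=0$, we have $\|\nabla F(x)\|=O(\theta\|x\|)\le\rho\|x\|$, so Lemma 5(c) applies. With (6), the first- and second-order conditions for a local maximum become
$$A\nabla P(z)+\theta\nabla Q(z)=O\big(\eta\|x\|^3+\eta\theta\|x\|\big),\tag{7}$$
$$-4\theta Q(z)\le O\big(\eta\|x\|^4+\eta\theta\|x\|^2\big).\tag{8}$$

Now $\|z\|\ge\|x\|/2$ and $\nabla Q(z)=O(\|x\|)$. Lemma 2(ii) and (7) therefore force $\|x\|^2=O(\theta)$. The right sides of (7) and (8) are then $O(\eta\theta\|z\|)$ and $O(\eta\theta\|z\|^2)$.

By (8), $Q(z)>-\gamma\|z\|^2$. Taking the inner product of (7) with the vector from Lemma 2(iii) gives $\gamma\theta\|z\|\le O(\eta\theta\|z\|)$. This contradicts the choice of $\eta$. ∎

### Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Divide all lengths in $G$ by the integer $\sqrt R$, and scale the weights to polynomially bounded integers. The anchors become unit balls. Lemma 1(b) applies, with $b$ the smallest squared radius.

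Put $T'=T/\sqrt R$. The resulting data set has polynomial size and
$$6T'\le\operatorname{diam}(\mathcal D)\le6T'+3 .$$
As $T'\ge5N$, the diameter is at least $n^c$ for a constant $c>0$, and $\operatorname{diam}(\mathcal D)/15<0.45\,T'$.

By Lemma 4, a point within $\operatorname{diam}(\mathcal D)/15$ of a mode has first coordinate greater than $0.45\,T'$ in absolute value exactly when the formula has a solution. ∎

*Proof of Theorem 1.* The case $\alpha=2$ follows from the instances above, whose diameter exceeds 15.

For $\alpha\ge3$, Lemma 5(a,b) shows that $0$ is the only mode of $F$ when there is no solution. When there is one, Lemma 5(b,d) shows that every mode has norm greater than $2\rho$.

Divide lengths by $\sqrt R$, clear the denominators of the weights, and apply Lemma 1(a) with $b=1/R$. Repeat all data points equally often until $n^{-\delta}<\rho/\sqrt R$. This preserves the modes and keeps the size polynomial. A point within $n^{-\delta}$ of a mode then has norm greater than $\rho/\sqrt R$ exactly when the formula has a solution. ∎
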